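# Global Convergence of Parallel Matching-Controlled Converters with Equal Per-Unit Parameters under a Size-Independent Damping Condition

Claude

*Autonomous unpublished manuscript*

*Matching control ties the frequency of a DC/AC converter to its DC voltage and thereby gives it the dynamics of a synchronous machine. One such converter feeding a resistive load is known to be globally asymptotically stable if its DC damping is large enough. An islanded microgrid, however, contains many converters, whose angles have to align.*

*We consider any number $N\ge2$ of converters with equal per-unit parameters and arbitrary ratings, connected through equal per-unit branches to a common linear load. All filter, line and load dynamics are retained. We give an explicit damping condition that involves neither $N$ nor the ratings, once the load is expressed per unit of total rating. Under this condition every trajectory converges to a steady state, and the sign of one susceptance difference determines the typical limit. If it is positive, the in-phase state is almost globally asymptotically stable. If it is negative and no converter holds more than half of the total rating, the load voltage tends to zero from almost every initial state. The required damping grows like the square root of the DC capacitance. Two converters of unequal ratings show that this order cannot be lowered in general.*

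## 1 Introduction

A synchronous machine senses power imbalance through the speed of its rotor. A converter senses it through the voltage of its DC capacitor. Matching control, developed in Jouini's thesis [1], makes this analogy exact by setting the AC frequency proportional to the DC voltage.

The stability theorem of [1, Chapter 6] concerns one converter with an $RLC$ filter and a load conductance $g$. It states that a steady state with filter current $i^*$ and voltage $v^*$ is globally asymptotically stable if

$$\frac{C^2|v^*|^2}{4g}+\frac{L^2|i^*|^2}{4R}<\frac{G_{dc}}{\eta^2}.\tag{1}$$

The proof uses a frame attached to the angle of that converter and does not carry over to two angles. Networks appear in [1, Chapter 8] through simulations of two identical converters in a tree and in a star topology.

In this work we extend the stability theorem to both topologies, with arbitrarily many converters in the star. We assume equal per-unit parameters (Assumption 2.1) and an explicit damping condition that is independent of the network size (Assumption 2.3). Under these assumptions, Theorem 5.5 shows that every trajectory converges, and that the in-phase state is almost globally asymptotically stable if and only if a sign test holds. It also identifies the typical limits when the test fails.

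Our condition is typically more demanding than (1) and does not replace it for a single converter. In particular it involves the DC capacitance, which Proposition 6.2 shows to be unavoidable for networks.

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 analyzes the steady states, and Section 5 proves the main theorem. Section 6 treats the choice of the DC gain, and Section 7 evaluates the condition for the hardware of [1].

## 2 Modeling of the converter network

We first state the model and the assumptions, and then eliminate the AC circuit exactly. Vectors in the $(\alpha\beta)$-frame are written as complex numbers, with $j=\sqrt{-1}$.

### 2.1 Converters and AC circuit

Converter $k\in\{1,\dots,N\}$, $N\ge2$, holds a share $p_k>0$ of the total rating, with $\sum_k p_k=1$. Its currents are expressed per unit of its own rating. The closed loop of [1] is

$$\dot\theta_k=\eta v_{dc,k},\qquad C_{dc}\dot v_{dc,k}=-G_{dc}v_{dc,k}+i_{dc}-\frac\mu2\operatorname{Im}(e^{-j\theta_k}i_k),\qquad v_{x,k}=\frac\mu2je^{j\theta_k}v_{dc,k},\tag{2}$$

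where $\eta,\mu,C_{dc},G_{dc}>0$ and $i_{dc}$ are common constants. In the star topology,

$$L\dot i_k=-Ri_k+v_{x,k}-v_k,\quad C\dot v_k=-gv_k+i_k-i_{net,k},\quad L_{net}\dot i_{net,k}=-R_{net}i_{net,k}+v_k-v_{load}.\tag{3}$$

Here $g\ge0$, and $v_{load}$ is the voltage of a linear, possibly dynamic, load carrying the current $\sum_kp_ki_{net,k}$. We need only the following property of this circuit.

**Assumption 2.1 (Symmetric AC circuit).** The AC circuit is $\dot x=Ax+Bv_x$, $i=Hx$, with $x\in\mathbb C^n$, $A$ Hurwitz and $HB=I/L$. For two scalar admittances $Y_d,Y_c$,

$$H(sI-A)^{-1}B=Y_d(s)\,(I-\mathbf 1p^\top)+Y_c(s)\,\mathbf 1p^\top.\tag{4}$$

In (3), the $p$-weighted means of the branch variables obey the equations of one branch terminated by the load, whose input admittance is $Y_c$. The deviations from these means obey those of one short-circuited branch, whose input admittance is $Y_d$. Hence (4) holds, and $Y_d$, $Y_c$ and the eigenvalues of $A$ do not depend on $N$ or $p$.

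The tree topology of [1] also satisfies (4), with $p=(\frac12,\frac12)$. There $Y_c$ is obtained by removing the line, and $Y_d$ by grounding its midpoint.

**Definition 2.2 (Steady states).** The *reduced state* $\big((\theta_k-\theta_1)_k,\,v_{dc},\,e^{-j\theta_1}x\big)\in\mathbb T^{N-1}\times\mathbb R^N\times\mathbb C^n$ obeys a smooth autonomous equation. Its equilibria are the *steady states*. A steady state is *in-phase* if all angles agree, *collapsed* if $\sum_kp_ke^{j\theta_k}=0$, and *split* otherwise.

Convergence and stability always refer to the reduced state. A steady state is *almost globally asymptotically stable* if it is stable and attracts all initial states outside a set of measure zero. In a collapsed state of the star the mean circuit is not excited, so $v_{load}=0$.

### 2.2 The damping condition

Since $\omega Y_d(j\omega)$ is bounded, there is a real $\omega_0$ with

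$$G_{dc}\,\omega_0+\tfrac{\mu^2}4\,\omega_0\operatorname{Re}Y_d(j\omega_0)=\eta i_{dc}.$$

Fix one such $\omega_0$. Let $y_d,y_c$ be the impulse responses of $Y_d,Y_c$, and define

$$\begin{gathered}\kappa=|\kappa|e^{j\alpha}=\frac{\mu^2}4\,j\omega_0\big(Y_d(j\omega_0)-Y_c(j\omega_0)\big),\qquad \nu=\frac{4|\kappa|}{G_{dc}},\\ \beta=\frac{\mu^2}4\int_0^\infty t\,\big(|y_d'|+|y_d'-y_c'|\big)e^{\nu t}\,dt.\end{gathered}\tag{5}$$

Thus $\kappa$ is the complex coupling gain, and $\beta$ measures the memory of the circuit. Note that $\operatorname{Re}\kappa=\frac{\mu^2}4\omega_0\operatorname{Im}\big(Y_c(j\omega_0)-Y_d(j\omega_0)\big)$.

**Assumption 2.3 (DC damping).** We have $\kappa\neq0$, the matrix $A+\nu I$ is Hurwitz, and

$$\boxed{\ \varepsilon:=\frac\beta{G_{dc}}+\frac{4C_{dc}|\kappa|}{G_{dc}^2}<\frac{|\cos\alpha|}{2+2|\cos\alpha|}\ }\tag{6}$$

Both assumptions are in force until the end of Section 5.

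### 2.3 Elimination of the AC circuit

The vector field grows at most linearly, so solutions exist for all times. Take a solution on $t\ge0$ and continue its angles artificially to $t<0$ by $\theta_k(t)=\theta_k(0)+\omega_0t$. Since $v_{x,k}=\frac\mu{2\eta}\frac d{dt}e^{j\theta_k}$, integration by parts gives

$$x(t)=e^{At}\tilde x+\frac\mu{2\eta}\Big(Be^{j\theta(t)}+\int_0^\infty Ae^{A\tau}Be^{j\theta(t-\tau)}d\tau\Big),\tag{7}$$

where $\tilde x$ is $x(0)$ minus the circuit state generated by the artificial past. Hence $x$, and then $v_{dc}$, are bounded for $t\ge0$.

We rescale time by $T_0=G_{dc}/|\kappa|$ and put

$$\phi_k(t)=\theta_k(T_0t)-\omega_0T_0t,\qquad z_k=e^{j\phi_k},\qquad Z=\sum_kp_kz_k,$$

$$a(\tau)=-\frac{\mu^2T_0}{4|\kappa|}\,y_d'(T_0\tau)e^{-j\omega_0T_0\tau},\qquad w(\tau)=\frac{\mu^2T_0}{4|\kappa|}\,(y_d'-y_c')(T_0\tau)e^{-j\omega_0T_0\tau}.$$

Write $\Delta_\tau\psi(t)=\psi(t)-\psi(t-\tau)$ and $(w*Z)(t)=\int_0^\infty w(\tau)Z(t-\tau)d\tau$. Substituting (7) into (2) and using the definition of $\omega_0$ yields

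$$m\ddot\phi_k+\dot\phi_k=\operatorname{Im}(\bar z_kh)+\operatorname{Im}\int_0^\infty a(\tau)\big(e^{-j\Delta_\tau\phi_k}-1\big)d\tau+f_k,\qquad h=w*Z.\tag{8}$$

Here $m=C_{dc}|\kappa|/G_{dc}^2$, $\int_0^\infty w=e^{j\alpha}$ and $|f_k(t)|\le\text{const}\cdot|\tilde x|e^{-4t}$. The kernels $a,w$ decay exponentially at a rate greater than $4$.

We use the norm $\|q\|=\int_0^\infty|q(\tau)|e^{4\tau}d\tau$, which is submultiplicative under convolution. Let $b_a=\|\tau a\|$, $b_w=\|\tau w\|$ and $b=b_a+b_w=\beta/G_{dc}$. Condition (6) gives

$$\varepsilon=4m+b<\frac14,\qquad|\cos\alpha|>\frac{2\varepsilon}{1-2\varepsilon}.\tag{9}$$

The tails $a_1(\tau)=\int_\tau^\infty|a|$ and $w_1(\tau)=\int_\tau^\infty w$ satisfy $\|a_1\|\le b_a$ and $\|w_1\|\le b_w$. By Fubini's theorem, for Lipschitz $\psi$,

$$h=e^{j\alpha}Z-w_1*\dot Z,\qquad\int_0^\infty|a(\tau)||\Delta_\tau\psi|\,d\tau\le a_1*|\dot\psi|.\tag{10}$$

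Finally, let $E(\tau)=e^{-\tau/m}/m$, so that $\int_0^\infty E=1$ and $\|E\|=1/(1-4m)$.

For a solution that is bounded on all of $\mathbb R$ we may use its true past. Then (7) and (8) hold on $\mathbb R$ with $\tilde x=0$ and $f_k=0$, and $\dot\phi_k$ is the convolution of $E$ with the right side of (8). By (10), $u=\sup_{k,t}|\dot\phi_k|$ satisfies $u\le1+bu$. Such solutions therefore obey

$$|\dot\phi_k|\le\bar u:=\frac1{1-b}<\frac43.\tag{11}$$

## 3 Review of related stability results

### 3.1 Converters and machines

Condition (1) follows the shifted-energy method of Caliskan and Tabuada [2]. Arghir, Jouini and Dörfler [3] extend it to further loads and DC-side controllers, and point out that their analysis does not cover several converters. Almost global results for one machine connected to an infinite bus are due to Natarajan and Weiss [4] and Barabanov et al. [5].

The closest work on networks is local. Weiss and Venezian [6] treat two identical generators whose initial states are close to each other. Jouini and Sun [7] prove local synchronization of identical matching-controlled converters and describe the global problem as open. The recent multi-machine results in [8, 9] are also local. The preprint [10] asserts that a synchronous orbit attracts all solutions whenever it exists. We do not use this assertion, and Proposition 6.2 shows that it fails for the present model.

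### 3.2 Phase oscillators

If inertia and memory are dropped, (8) becomes the Kuramoto–Sakaguchi model $\dot\phi_k=\operatorname{Im}(\bar z_kh)$ with $h=e^{j\alpha}Z$. For this model, the alternative between synchrony and incoherence according to the sign of $\cos\alpha$ goes back to Watanabe and Strogatz [11]; see also [12, 13]. Its conserved cross-ratios come from the identity

$$\frac d{dt}\log|z_k-z_l|=\frac{\lambda_k+\lambda_l}2,\qquad\lambda_k:=-\operatorname{Re}(\bar z_kh).\tag{12}$$

For oscillators with inertia, [14] treats generic initial data without phase lag, and [15] treats a small phase lag with initial phases in a half circle.

We borrow (12) and keep the notation $\lambda_k$. In the converter network the identity fails, and the constants of motion are lost. Our main step is to show that its accumulated error is controlled by $\int|h|^2$, with a small constant that does not depend on $N$.

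## 4 Steady state analysis of the network

This section classifies the steady states and decides which of them are unstable.

A steady state has $\phi_k(t)=\phi_k(0)+\xi t$, with $|\xi|\le\bar u$ by (11). In this section $z_k$ and $Z$ denote values at $t=0$. Put $a_\xi=ae^{-j\xi\tau}$, $w_\xi=we^{-j\xi\tau}$ and $\kappa_\xi=\int_0^\infty w_\xi$. Steady states correspond, up to a common rotation, to the solutions of

$$F(\xi):=\xi-\operatorname{Im}\int_0^\infty(a_\xi-a)\,d\tau=\operatorname{Im}(\bar z_k\kappa_\xi Z),\qquad k=1,\dots,N.\tag{13}$$

We have $F(0)=0$, $F'\ge1-b_a$ and $|d\kappa_\xi/d\xi|\le b_w$. By (9), $\operatorname{Re}\kappa_\xi$ has the sign of $\cos\alpha$, and

$$|\operatorname{Re}\kappa_\xi|>b_w\bar u,\qquad|\kappa_\xi|\le1+b_w\bar u=(1-b_a)\bar u.\tag{14}$$

Linearizing (8), with $\lambda_k=-\operatorname{Re}(\bar z_k\kappa_\xi Z)$, gives the characteristic matrix

$$M(s)=\operatorname{diag}\big(P(s)-\lambda_k\big)-\Big[p_l\int_0^\infty\operatorname{Re}(\bar z_kz_lw_\xi)e^{-s\tau}d\tau\Big]_{k,l},\tag{15}$$

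where $P(s)=ms^2+s+\int_0^\infty\operatorname{Re}(a_\xi)(1-e^{-s\tau})d\tau$.

Consider the Jacobian of the full system in the frame rotating with the steady state. By a Schur complement, its characteristic polynomial is $m^{-N}\det M(s)$ times that of the circuit block, whose roots have real part below $-4$. Passing to the reduced state removes one zero eigenvalue. So the eigenvalues of the reduced Jacobian in $\operatorname{Re}s\ge0$ are the zeros of $\det M(s)/s$, with multiplicity.

In this half-plane $|1-e^{-s\tau}|\le|s|\tau$, and hence

$$P(s)=s\tilde P(s),\qquad|\tilde P(s)-1-ms|\le b_a.\tag{16}$$

In particular, $P$ takes every positive value on $s>0$. We call a steady state *linearly unstable* if it has an eigenvalue with positive real part.

**Lemma 4.1 (In-phase state).** There is exactly one in-phase state. It is locally exponentially stable if $\cos\alpha>0$ and linearly unstable if $\cos\alpha<0$.

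*Proof.* Equation (13) reads $F(\xi)-\operatorname{Im}\kappa_\xi=0$. The left side has derivative at least $1-b$, so there is exactly one root. Moreover,

$$\det M=\big(P+\operatorname{Re}\kappa_\xi\big)^{N-1}\Big(P+\int_0^\infty\operatorname{Re}(w_\xi)(1-e^{-s\tau})d\tau\Big).$$

On $\operatorname{Re}s\ge0$, the last factor divided by $s$ has real part at least $1-b$. If $\operatorname{Re}\kappa_\xi>0$, the first factor is nonzero at $s=0$, and at the other points of this half-plane $\operatorname{Re}\big(\tilde P+(\operatorname{Re}\kappa_\xi)/s\big)\ge1-b_a$. If $\operatorname{Re}\kappa_\xi<0$, the first factor has a positive root. ∎

**Lemma 4.2 (Split states).** There are at most countably many split states. Each consists of two internally in-phase groups of unequal total rating. It is linearly unstable if $\cos\alpha>0$, and also if $\cos\alpha<0$ and the heavier group has at least two members.

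*Proof.* Since $\kappa_\xi Z\ne0$, equation (13) allows at most two values of $z_k$. Denote them by $\zeta_1\ne\zeta_2$, the total ratings of the groups by $\pi_1,\pi_2$, and the corresponding values of $\lambda_k$ by $\lambda_{(1)},\lambda_{(2)}$. The two numbers $\bar\zeta_k\kappa_\xi Z$ are distinct and have equal modulus and imaginary part, so $\lambda_{(1)}=-\lambda_{(2)}$. Therefore

$$(\pi_1-\pi_2)\lambda_{(1)}=\sum_kp_k\lambda_k=-|Z|^2\operatorname{Re}\kappa_\xi\neq0.$$

If $\cos\alpha<0$, the heavier group thus has $\lambda>0$. If it has at least two members, it supports a vector $\psi\ne0$ with $p^\top\psi=0$. Then $M\psi=(P-\lambda)\psi$, which gives a positive eigenvalue.

On vectors that are constant on each group, $M$ acts as a $2\times2$ matrix $M_2$ with

$$M_2(0)=\begin{bmatrix}n_1&-n_1\\-n_2&n_2\end{bmatrix},\qquad n_1=\pi_2\operatorname{Re}(\bar\zeta_1\zeta_2\kappa_\xi),\quad n_2=\pi_1\operatorname{Re}(\bar\zeta_2\zeta_1\kappa_\xi).$$

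Its trace is $n_1+n_2=-\lambda_{(1)}-\lambda_{(2)}-\operatorname{Re}\kappa_\xi=-\operatorname{Re}\kappa_\xi$, and $|n_1|+|n_2|\le|\kappa_\xi|$. The row sums of $M_2'(0)$ are

$$\sigma_k=F'(\xi)+\int_0^\infty\tau\operatorname{Re}(\bar\zeta_kZw_\xi)\,d\tau.$$

The derivative $D_2=(\det M_2)'(0)=n_2\sigma_1+n_1\sigma_2$ therefore satisfies, by (14),

$$|D_2+F'(\xi)\operatorname{Re}\kappa_\xi|\le b_w|\kappa_\xi|<F'(\xi)|\operatorname{Re}\kappa_\xi|.$$

So $D_2$ is nonzero and has the sign of $-\cos\alpha$. We have $\det M_2(0)=0$ and $\det M_2(s)\to+\infty$ as $s\to+\infty$. Hence $\det M_2$ has a positive root when $\cos\alpha>0$.

Finally, fix the partition and $\zeta_2=1$. The Jacobian of the two equations (13) with respect to $(\arg\zeta_1,\xi)$ has columns $(n_1,-n_2)^\top$ and $(\sigma_1,\sigma_2)^\top$. Its determinant is $D_2\ne0$. The split states with a given partition are thus isolated, and hence countable. ∎

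**Lemma 4.3 (Collapsed states).** If $\cos\alpha>0$, every collapsed state is linearly unstable. For either sign of $\cos\alpha$, all but finitely many collapsed states are *regular*: nearby, the collapsed states form a manifold of dimension $N-3$, and exactly $N-3$ eigenvalues lie on the imaginary axis.

*Proof.* Here $\xi=0$ and $\lambda_k=0$. Let $W$ and $W^\#$ be the Laplace transforms of $w$ and $\bar w$, and let $\rho=|\sum_kp_kz_k^2|^2\in[0,1]$. The second matrix in (15) has entries $\frac12p_l(\bar z_kz_lW+z_k\bar z_lW^\#)$ and rank at most two. Consequently

$$\det M=\tfrac14P^{N-2}\chi_\rho,\qquad\chi_\rho=(2P-W)(2P-W^\#)-\rho WW^\#,\qquad\chi_\rho(0)=1-\rho.$$

We claim that $\chi_\rho(jy)\ne0$ for real $y\ne0$. At $s=jy$, both $|W-e^{j\alpha}|$ and $|W^\#-e^{-j\alpha}|$ are at most $b_w|y|$.

If $|y|>\bar u$, then $|P|\ge(1-b_a)|y|>1+b_w|y|$. Hence $|2P-W|>|W|$ and $|2P-W^\#|>|W^\#|$, which proves the claim in this range.

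If $0<|y|\le\bar u$, then (16) and (9) give

$$|\tilde P\,\overline W-e^{-j\alpha}|\le(m\bar u+b_a)\bar u+b_w\bar u\le\varepsilon\bar u<|\cos\alpha|.$$

So $W\neq0$, and $\operatorname{Re}(\tilde P/W)$ has the sign of $\cos\alpha$. The same holds for $W^\#$. Since $P=jy\tilde P$, the numbers $2P/W-1$ and $2P/W^\#-1$ lie both in the open upper half-plane or both in the open lower one. Their product is then not in $[0,\infty)$, so it differs from $\rho$. The claim follows.

Let $\cos\alpha>0$. Then $\chi_1=2P(2P-W-W^\#)$ has a positive root, because the last factor is real for real $s$, equals $-2\cos\alpha$ at $0$ and tends to $+\infty$. By Rouché's theorem, $\chi_\rho$ has a root in $\operatorname{Re}s>0$ for $\rho$ near $1$. Roots in the closed right half-plane are bounded uniformly in $\rho$, and none is on the imaginary axis when $\rho<1$. Their number is therefore constant on $[0,1)$, which proves instability.

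If $\rho=1$, then $z_k=\pm z_1$ for all $k$, which leaves finitely many states. If $\rho<1$, the $z_k$ span the plane, so $Z=0$ is a regular constraint of codimension two on $\mathbb T^{N-1}$. The only zero of $\det M$ on the imaginary axis is then $s=0$, with multiplicity $N-2$. This proves regularity. ∎

*In summary*, for $\cos\alpha>0$ the in-phase state is the only steady state that is not linearly unstable. It remains to exclude all motions that do not converge.

## 5 Stability analysis of the closed-loop network

We show that either the coupling signal $h$ dies out or the converters gather in at most two groups. In both cases the trajectory converges.

### 5.1 Solutions bounded for all times

The first lemma is a spectral gap estimate of the kind used to construct inertial manifolds; see for instance [16].

**Lemma 5.1 (Angles determine the state).** Two solutions that are bounded on $\mathbb R$ and have the same angle differences at $t=0$ have the same reduced state.

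*Proof.* After a rotation, their angles $\phi$ and $\hat\phi$ agree at $t=0$. Let $\psi=\phi-\hat\phi$ and $X=\sup_{t\le0,\,k}e^{4t}|\dot\psi_k(t)|<\infty$. For $t\le0$, (10) and (11) give

$$|\psi_k|\le\tfrac14Xe^{-4t},\qquad|\dot Z-\dot{\hat Z}|\le\big(1+\tfrac{\bar u}4\big)Xe^{-4t},\qquad|h|\le1+b_w\bar u.$$

The right sides of (8) thus differ by at most

$$\Big[\frac{1+b_w\bar u}4+\frac14+b_w\Big(1+\frac{\bar u}4\Big)+b_a\Big]Xe^{-4t}\le\Big(\frac12+\frac53b\Big)Xe^{-4t}.$$

Convolution with $E$ yields $(1-4m)X\le(\frac12+\frac53b)X$. Since $4m+\frac53b<\frac5{12}$, we obtain $X=0$. The past angles agree, and hence so do $v_{dc}(0)$ and, by (7), $x(0)$. ∎

### 5.2 Distances between converters

Fix an arbitrary solution on $t\ge0$, with the artificial past of Section 2.3, so that $\dot\phi_k=0$ for $t<0$. Constants in $O(\cdot)$ may depend on this solution. Define

$$r_{kl}=|z_k-z_l|,\qquad\Lambda_k(t)=\int_0^t\lambda_k,\qquad S(t)=\int_0^t|h|^2,\qquad d=1-4m-b_a.$$

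Write $k\sim l$ if $r_{kl}=O(e^{-2t})$. This is an equivalence relation.

**Lemma 5.2 (A common speed bound).** There is a bounded function $U\ge0$ with $|\dot\phi_k|\le U$ for all $k$ and

$$\Big(\int_0^tU^2\Big)^{1/2}\le\frac{\sqrt{S(t)}}d+O(1).\tag{17}$$

It tends to zero if $h$ does. If $k\not\sim l$, there is $T$ such that $\delta=\phi_k-\phi_l$ and $r=r_{kl}$ satisfy, for all $t\ge T$ and $\tau\ge0$,

$$r(t)\ge e^{-2t},\qquad r(t-\tau)\le e^{2\tau}r(t),\qquad|\dot\delta(t)|\le U(t)r(t).\tag{18}$$

*Proof.* Let $h_+=|h|$ for $t\geq0$ and $h_+=0$ otherwise. By (8) and (10),

$$|\dot\phi_k|\le E*\big(h_++a_1*|\dot\phi_k|\big)+O(e^{-4t}),\qquad|\dot\delta|\le E*\big(h_+r+a_1*|\dot\delta|\big)+O(e^{-4t}).$$

Since $\|E*a_1\|<1$, these inequalities can be iterated. The kernel $\Gamma=\sum_{i\ge0}(E*a_1)^{*i}*E$ is nonnegative and has $\|\Gamma\|\le1/d$. For a constant $K$ common to all indices, we obtain

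$$|\dot\phi_k|\le\Gamma*h_++Ke^{-4t},\qquad|\dot\delta|\le\Gamma*(h_+r)+Ke^{-4t}.\tag{19}$$

Put $U=(e^{2\tau}\Gamma)*h_++Ke^{-2t}$ for $t\ge0$, and $U=0$ otherwise. This function is bounded, dominates $|\dot\phi_k|$ and tends to zero if $h$ does. Young's inequality gives (17). From $|h|\le1+|w_1|*U$ we get $d\limsup U\le1+b_w\limsup U$, and so

$$\limsup U\le\frac1{1-\varepsilon}<2.$$

Let $k\not\sim l$, so that $e^{2t}r(t)$ is unbounded. Call $t$ a record time if this function is at least $1$ at $t$ and at least as large as at all earlier times. There are arbitrarily late record times, and (19) shows that (18) holds at each of them. Since $|\dot r|\le|\dot\delta|$, the function $e^{2t}r$ has positive derivative at every sufficiently late record time. As the set of record times is closed, it contains all times after such a one. ∎

The next lemma replaces identity (12).

**Lemma 5.3 (Logarithmic distances).** Let $D=1+\int_0^\infty\tau\operatorname{Re}a\,d\tau\ge1-b_a$. If $k\not\sim l$, then as $t\to\infty$,

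$$\Big|D\log r_{kl}-\frac{\Lambda_k+\Lambda_l}2\Big|\le\Big(m+\frac{b_a}3\Big)\int_0^tU^2+O(1).$$

*Proof.* For $t\ge T$ put $\ell=\log r$ and $c=\frac12\cot(\delta/2)$. Since $r=2|\sin(\delta/2)|$,

$$|c|\le\frac1r,\qquad\dot\ell=c\dot\delta,\qquad\ddot\ell=c\ddot\delta-\frac{\dot\delta^2}{r^2},\qquad c\,(\bar z_k-\bar z_l)=-\frac j2(\bar z_k+\bar z_l).$$

Continue $\ell$ by the constant $\ell(T)$ to $t<T$. It is Lipschitz, because $|\dot\ell|\le U$. Subtract equations $k$ and $l$ of (8) and multiply by $c$:

$$m\ddot\ell+\dot\ell+\int_0^\infty\operatorname{Re}(a)\Delta_\tau\ell\,d\tau=\frac{\lambda_k+\lambda_l}2-m\frac{\dot\delta^2}{r^2}+\operatorname{Im}\int_0^\infty a\,\mathcal R\,d\tau+c(f_k-f_l),\tag{20}$$

where

$$\mathcal R(t,\tau)=c\big(e^{-j\Delta_\tau\phi_k}-e^{-j\Delta_\tau\phi_l}\big)+j\Delta_\tau\ell.$$

Since $|c|\le e^{2t}$, the last term of (20) is $O(e^{-2t})$. So is the part $\tau>t-T$ of the integral of $a\mathcal R$.

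Now let $\tau\le t-T$ and $J=\int_{t-\tau}^tU$. Then $|\Delta_\tau\phi_k|,|\Delta_\tau\phi_l|\le J$. By (18), for $t'\in[t-\tau,t]$,

$$|\delta(t)-\delta(t')|\le e^{2\tau}r(t)\int_{t'}^tU.$$

The inequality $|e^{-jx}-e^{-jy}+j(x-y)|\le|x-y|\max(|x|,|y|)$ for real $x,y$ therefore gives

$$\big|c(e^{-j\Delta_\tau\phi_k}-e^{-j\Delta_\tau\phi_l})+jc\Delta_\tau\delta\big|\le e^{2\tau}J^2.$$

The subtraction formula for the cotangent gives $|c(t)-c(t')|\le|\delta(t)-\delta(t')|/(r(t)r(t'))$. Hence

$$|c\Delta_\tau\delta-\Delta_\tau\ell|\le\int_{t-\tau}^t|c(t)-c(t')||\dot\delta(t')|\,dt'\le\tfrac12e^{2\tau}J^2.$$

Together, $|\mathcal R|\le\frac32e^{2\tau}J^2$.

Integrate (20) over $[T,t]$. Because $\ell$ is Lipschitz, $\int_T^t\Delta_\tau\ell=\tau\ell(t)+O(\tau+\tau^2)$, so the left side becomes $D\ell(t)+O(1)$. On the right side, $\dot\delta^2/r^2\le U^2$, and the Cauchy–Schwarz inequality gives $\int_0^tJ^2\le\tau^2\int_0^tU^2$. The result follows from

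$$\frac32\int_0^\infty\tau^2e^{2\tau}|a|\,d\tau\le\frac3{4e}\,b_a\le\frac{b_a}3.\qquad∎$$

**Lemma 5.4 (At most two groups).** Suppose that $S(t)\to\infty$. Then at least one of the following holds.

- (A) There is an equivalence class $\mathcal K$ such that $r_{kl}\to0$ for all $k,l\notin\mathcal K$.
- (B) We have $\cos\alpha>0$ and $\liminf_{t\to\infty}\max_{k,l}r_{kl}=0$.

*Proof.* We have $\sum_kp_k\lambda_k=-\operatorname{Re}(\bar Zh)$ and $Z=e^{-j\alpha}(h+w_1*\dot Z)$. With $|\dot Z|\le U$ and (17), this gives

$$\Big|\sum_kp_k\Lambda_k+S\cos\alpha\Big|\le\Big(\frac{b_w}d+o(1)\Big)S.$$

Since $1-\varepsilon\le d\le1$, (9) implies

$$\frac{b_w}d+\frac{3m+b_a}{d^2}\le\frac\varepsilon{(1-\varepsilon)^2}<|\cos\alpha|.$$

We can thus choose $\gamma_1>(m+b_a/3)/d^2$ and $\gamma_2<|\cos\alpha|-b_w/d$ with $\gamma_2>3\gamma_1$. By Lemma 5.3 and (17), for all large $t$ and all $k\not\sim l$,

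$$\Big|D\log\frac{r_{kl}}2-\frac{\Lambda_k+\Lambda_l}2\Big|\le\gamma_1S,\qquad\operatorname{sign}(\cos\alpha)\sum_ip_i\Lambda_i\le-\gamma_2S.\tag{21}$$

As $r_{kl}\le2$, it follows that

$$\Lambda_k+\Lambda_l\le2\gamma_1S\qquad\text{whenever }k\not\sim l.\tag{22}$$

Let $\mathcal K(t)$ be a class containing a maximizer of $\Lambda_k(t)$. By (22), $\Lambda_l\le\gamma_1S$ for $l\notin\mathcal K(t)$. At a *tie*, that is, a time when two classes contain a maximizer, this bound holds for every $l$.

Suppose $\cos\alpha>0$. At each large time some index $k_0$ has $\Lambda_{k_0}\le-\gamma_2S$. Every $l$ with $\Lambda_l\le\gamma_1S$ satisfies either $l\sim k_0$ or

$$D\log(r_{k_0l}/2)\le\tfrac12(3\gamma_1-\gamma_2)S\to-\infty.$$

All these converters are therefore within $o(1)$ of each other. If ties occur at arbitrarily late times, (B) follows. Otherwise $\mathcal K(t)$ is eventually constant, by continuity, and (A) follows.

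Suppose $\cos\alpha<0$. Then $\max_k\Lambda_k\ge\gamma_2S>\gamma_1S$, so there are no late ties and $\mathcal K(t)$ is eventually constant. By (22), $\Lambda_l\le(2\gamma_1-\gamma_2)S$ outside this class. For two inequivalent indices outside it, (21) gives $D\log(r_{kl}/2)\le(3\gamma_1-\gamma_2)S\to-\infty$. This proves (A). ∎

### 5.3 Global behavior

**Theorem 5.5 (Convergence and sign test).** Consider (2) with any $N\ge2$ and any ratings $p$, under Assumptions 2.1 and 2.3.

1. Every solution converges to a steady state.
2. If $\operatorname{Re}\kappa>0$, the unique in-phase state is locally exponentially stable and almost globally asymptotically stable.
3. If $\operatorname{Re}\kappa<0$, the in-phase state is unstable. When $\max_kp_k\le\frac12$, almost every solution converges to a collapsed state. When some $p_k>\frac12$, almost every solution converges to a split state in which converter $k$ forms one group and all the others form the second.

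*Proof.* Fix a solution. Its $\omega$-limit set $\Omega$ is nonempty, compact, connected and invariant. By Lemma 5.1, a point of $\Omega$ is determined by its angle differences. In particular, a point of $\Omega$ with equal angles is the in-phase state.

*Step 1: $S$ is bounded.* The function $h$ is Lipschitz and square integrable, so $h\to0$. Lemma 5.2 gives $\dot\phi\to0$, and (10) gives $Z\to0$. Hence $\Omega$ consists of collapsed states. If none of them is regular, $\Omega$ is finite by Lemma 4.3, and thus a single point.

If one of them is regular, convergence is an instance of Aulbach's theorem [17]. We include the argument. Choose coordinates $(q_1,q_2)$ centered at that point, in which the collapsed states are $\{q_2=0\}$. The vector field vanishes on this set, so $|\dot q_1|=O(|q_2|)$ and $\dot q_2=(A_2+O(|q|))q_2$. By regularity, $A_2$ has no eigenvalue on the imaginary axis. There is thus a quadratic form $V(q_2)$ with $\dot V\ge|q_2|^2$ on a small closed neighborhood.

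On this neighborhood, $\operatorname{sign}(V)|V|^{1/2}$ increases at a rate of at least a positive constant times $|q_2|$. During a stay $[t_1,t_2]$, the coordinate $q_1$ therefore moves by $O(|q_2(t_1)|+|q_2(t_2)|)$. Since $\Omega$ consists of collapsed states, $q_2\to0$ along the times spent in the neighborhood. A solution that comes sufficiently close to the center at a sufficiently late time thus remains as close as we wish. Hence it converges.

*Step 2: $S\to\infty$.* In case (B) of Lemma 5.4, $\Omega$ contains the in-phase state. This state is asymptotically stable by Lemma 4.1, so the solution converges to it.

Consider case (A). If $\mathcal K$ contains all indices, $\Omega$ is the in-phase state. Otherwise choose $k\in\mathcal K$ and $l\notin\mathcal K$. A point of $\Omega$ is then determined by $\delta=\phi_k-\phi_l$. By (18), $r_{kl}>0$ for large $t$, so $\delta$ eventually stays between two consecutive multiples of $2\pi$.

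Suppose that $\liminf\delta<\limsup\delta$. Each value strictly between them is taken at arbitrarily late times with $\dot\delta\ge0$, and also with $\dot\delta\le0$. The unique point of $\Omega$ with this value therefore has $\dot\delta=0$. Since this holds on an open interval of values, invariance of $\Omega$ shows that all these points are steady states. At most one of them is collapsed, so there are uncountably many split states. This contradicts Lemma 4.2. Thus $\delta$ converges, and $\Omega$ is a single point, necessarily a steady state. This proves statement 1.

*Step 3: exceptional initial states.* We apply the center-stable manifold theorem [18, Theorem III.7] to the time-one map, which is a diffeomorphism. The theorem states that a fixed point with an eigenvalue outside the unit circle has a neighborhood such that all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

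Countably many such neighborhoods cover the linearly unstable steady states. A solution converging to one of these states lies on one of the corresponding submanifolds at some integer time. The initial states of such solutions thus lie in a countable union of null sets.

Statements 2 and 3 now follow from statement 1 and Lemmas 4.1–4.3. For statement 3, note that the heavier group of a split state is a single converter only if that converter has $p_k>\frac12$. In that case $|Z|\ge2p_k-1>0$, so there are no collapsed states. ∎

*In summary*, under the two assumptions the network has no persistent oscillation other than its steady rotation, and local stability of the in-phase state is equivalent to its almost global stability.

## 6 High-level control: choice of the DC gain

As in [1, Chapter 7] and [3], damping can be added through the DC source. The decentralized law

$$i_{dc,k}=i_0-K_p(v_{dc,k}-v_{ref}),\qquad v_{ref}>0,\tag{23}$$

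replaces $G_{dc}$ by $G_{dc}+K_p$ and $i_{dc}$ by $i_0+K_pv_{ref}$. Let $\omega_{ref}=\eta v_{ref}$.

**Corollary 6.1 (One gain for all network sizes).** Consider the star (3) under Assumption 2.1, with fixed per-unit branch and load data and $\operatorname{Im}Y_c(j\omega_{ref})\ne\operatorname{Im}Y_d(j\omega_{ref})$. There are constants $K_0,K_1$, independent of $N$, $p$ and $C_{dc}$, such that Theorem 5.5 applies whenever

$$K_p\ge K_0+K_1\sqrt{C_{dc}}.$$

For these gains, the in-phase state is almost globally asymptotically stable if and only if $\operatorname{Im}Y_c(j\omega_{ref})>\operatorname{Im}Y_d(j\omega_{ref})$.

*Proof.* As $K_p\to\infty$ we have $\omega_0\to\omega_{ref}$. Hence $\kappa$ tends to a limit with real part $\frac{\mu^2}4\omega_{ref}\operatorname{Im}(Y_c-Y_d)(j\omega_{ref})\neq0$, while $\nu\to0$ and $\beta$ stays bounded. Neither these quantities nor the eigenvalues of $A$ depend on $N$, $p$ or $C_{dc}$. The claim follows from (6). ∎

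The square root is necessary. The obstruction is the classical running motion of a driven pendulum.

**Proposition 6.2 (Pole slipping).** Let $N=2$, let Assumption 2.1 hold, and suppose that $\kappa\ne0$, that $A+\nu I$ is Hurwitz and that $\sigma:=|(p_1-p_2)\sin\alpha|>0$. If

$$\frac\beta{G_{dc}}\le\frac\sigma8\qquad\text{and}\qquad\frac{C_{dc}|\kappa|}{G_{dc}^2}\ge\frac{24}{\sigma^2},$$

then an in-phase state exists, but $|\theta_1-\theta_2|\to\infty$ for a nonempty open set of initial states.

*Proof.* Equations (8) and (10) do not use (6), and the existence argument in Lemma 4.1 needs only $b<1$. Label the converters so that $(p_1-p_2)\sin\alpha=\sigma$, and let $\delta=\phi_1-\phi_2$. Consider the initial states with $|\dot\phi_k(0)|<1$, $\dot\delta(0)>\frac12$ and $\tilde x$ in a ball so small that $|f_k|\le\sigma/20$. They form a nonempty open set.

For these states, $u=\sup_{k,t}|\dot\phi_k|$ satisfies $u\le1+bu+\sigma/20$, so $u\le\frac65$. With $\Phi(\delta)=-p_1\cos(\alpha+\delta)-p_2\cos(\alpha-\delta)$, equations (8) and (10) give

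$$m\ddot\delta+\dot\delta+\Phi'(\delta)\ge\sigma-2bu-\frac\sigma{10}\ge\frac35\sigma.$$

Let $\mathcal H=\frac12m\dot\delta^2+\Phi(\delta)$. Since $|\Phi|\le1$ and $m\ge24$, we have $\mathcal H(0)>2$. As long as $\mathcal H\ge2$, we have $\dot\delta\ge\sqrt{2/m}$. At a first time with $\mathcal H=2$ we would have $0<\dot\delta\le\sqrt{6/m}\le\sigma/2$, and hence $\dot{\mathcal H}\ge\dot\delta(\frac35\sigma-\dot\delta)>0$. This is impossible, so $\dot\delta\ge\sqrt{2/m}$ for all $t\geq0$. ∎

Suppose that the limit of $\kappa$ in Corollary 6.1 has positive real part and nonzero imaginary part. For two fixed unequal ratings and large $C_{dc}$, Proposition 6.2 applies when $K_p$ is a sufficiently small fixed multiple of $\sqrt{C_{dc}}$. The gain beyond which all such networks synchronize almost globally therefore has the exact order $\sqrt{C_{dc}}$ as $C_{dc}\to\infty$.

## 7 Case study: star topology

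The rounded values below illustrate the theorem and are not used in any proof. We take the data of [1]:

| $\mu$ | $C_{dc}$ | $R$ | $L$ | $C$ | $R_{net}$ | $L_{net}$ | $g$ |
|---|---|---|---|---|---|---|---|
| 0.33 | 1 mF | 0.1 Ω | 0.5 mH | 10 µF | 0.5 Ω | 0.05 mH | 0 |

We choose a load of $5\,\Omega$ per converter and set $i_{dc}$ so that $\omega_0=2\pi\cdot50$ rad/s. Then $\kappa\approx(3.75+11.64j)$ S/s and $\cos\alpha\approx0.307$, so the right side of (6) is about $0.117$.

The slowest circuit mode decays at about $1095\ \mathrm s^{-1}$, while $\nu\le25\ \mathrm s^{-1}$ for $G_{dc}\ge2$ S. Partial fractions give

$$\int_0^\infty t|y_d'|e^{\nu t}dt\le2.2\ \mathrm S,\qquad\int_0^\infty t|y_c'|e^{\nu t}dt\le0.37\ \mathrm S.$$

Hence $\beta\le0.13$ S and $\varepsilon\le0.078$. A total DC damping of 2 S, which is a frequency droop of about 0.5% at 10 kW, thus synchronizes any number of these converters almost globally. The passive value of 0.1 S in [1] does not satisfy (6), so the guarantee relies on the feedback (23).

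The opposite sign occurs with the same hardware. A load inductance of 1.5 mH per converter gives $\kappa\approx(-3.3+6.5j)$ S/s. For equal ratings and all sufficiently large gains, the load voltage then tends to zero from almost every initial state.

## 8 Conclusion and outlook

We extended the single-converter stability theorem of [1] to arbitrarily many parallel converters with equal per-unit parameters and full linear circuit dynamics. Under an explicit, size-independent damping condition, every trajectory converges, and a sign test decides whether synchronization is almost global. The dependence of the condition on the DC capacitance has the optimal order, although we do not claim that its constants are optimal.

The proof uses the fact that all converters respond in the same way to one signal $h$. Unequal per-unit parameters, general meshed networks and nonlinear loads are not covered. It remains open whether a fixed amount of parameter mismatch can be tolerated uniformly in $N$.
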